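# How Far from Optimal Can a Semi-Markov Adaptive Critic Be? A Quadratic Law with a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulkarni, Gosavi, Murray and Grantham proposed an adaptive critic for average-reward semi-Markov decision processes (SMDPs). It discounts each transition by an artificial factor λ and charges for time at a learned rate. They assume that every λ above some λ̄ gives an optimal policy when time is charged at the optimal rate, and conclude that the algorithm converges to an optimal policy. We refute this conclusion with a two-state example and determine what the assumption does guarantee. For finite SMDPs with regular chains, normalized rewards and a common Doeblin condition, we find the worst-case limiting loss within a factor of 28, uniformly in λ, λ̄, the Doeblin coefficient and the holding-time ratio τ. The result requires a sufficiently large clipping bound for the actor, and it covers the published step sizes. With the other parameters fixed, the loss has order (1−λ)², whereas the usual discounting loss has order 1−λ. If instead (1−λ̄)/(1−λ) is held fixed, the quadratic order holds exactly when this ratio exceeds τ. The lower bound is realized on four-state SMDPs with probability arbitrarily close to 1.

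**Keywords:** adaptive critics, actor critics, semi-Markov, average reward, discounting, lower bounds.

## 1 Introduction

A semi-Markov decision process (SMDP) is a sequential decision problem whose transitions take varying amounts of time. A natural objective is the long-run reward per unit time. Reinforcement learning (RL) pursues this objective from simulated transitions, and it often introduces a discount factor λ<1 to make the value updates contract. For Markov decision processes (MDPs), the standard bounds on the average reward lost in this way are proportional to 1−λ [2, 3].

An SMDP also needs a price for time. The right price is the optimal average reward ρ\*, which is unknown. The adaptive critic of Kulkarni et al. [1] learns a price ρ from its own earnings while solving the discounted problem with rewards r−ρt. Its analysis rests on their Assumption A1: at the price ρ\*, every discount factor in an interval (λ̄,1) yields an average-optimal policy. Theorem 2 of [1] asserts that the algorithm then converges to an optimal policy with probability 1.

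However, A1 concerns a price that the algorithm may never reach. A poor policy earns a low rate, that rate makes time look cheap, and cheap time can make the same policy look best. We show that this happens: for every λ<1, the algorithm can settle on a suboptimal policy even though A1 holds on all of (0,1).

Our main result determines how much of the guarantee survives. Suppose that mean holding times lie in [1,τ], rewards are normalized, and the transitions share a Doeblin minorization with coefficient 1−κ. For fixed λ̄, τ>1 and κ, and a sufficiently large clipping bound, the limiting loss as λ→1 is at most

$$(1+o(1))\,\big(\sqrt\tau+\sqrt{\tau-1}\big)^2\Big(\frac{\kappa}{1-\kappa}\Big)^2(1-\lambda)^2 .$$

We prove a non-asymptotic form of this bound and match it within an absolute constant for all parameter values. It shows that A1 improves the order of the loss only when the horizon 1/(1−λ) exceeds τ times the horizon 1/(1−λ̄). To our knowledge, neither the quadratic law nor this threshold was known.

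Section 2 sets up the model, and Section 3 describes the algorithm and related work. Section 4 states the main results and proves the underlying bounds on policies. Section 5 transfers those bounds to the stochastic algorithm. Section 6 gives a small example, and Section 7 concludes.

## 2 SMDPs and Discounting

### 2.1 Long-run average reward

The state set $\mathcal S$ and action sets $\mathcal A(i)\subseteq\mathcal A$ are finite. Action $a$ in state $i$ leads to $j$ with probability $p(i,a,j)$, earns $r(i,a,j)$ and takes time $t(i,a,j)>0$. The means over $j$ are $\bar r(i,a)$ and $\bar t(i,a)$. As in [1], the chain of every policy is assumed regular, that is, irreducible and aperiodic.

Policies are stationary and may be randomized. A policy $d$ has transition matrix $p_d$, stationary distribution $\pi_d$, and mean reward and time vectors $r_d,t_d$. Put

$$\bar r_d=\pi_dr_d,\qquad \bar t_d=\pi_dt_d,\qquad \rho_d=\bar r_d/\bar t_d,\qquad \rho^*=\max_d\rho_d .$$

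The *loss* of $d$ is $\Delta_d=\rho^*-\rho_d$. We write $\|\cdot\|$ for the maximum norm and $\operatorname{sp}u=\max u-\min u$. Standard facts about dynamic programming are in [4].

### 2.2 The discounted ρ-MDP

At price ρ, the discounted value of $d$ and the optimal value are

$$V_d^{\lambda,\rho}=(I-\lambda p_d)^{-1}(r_d-\rho t_d),\qquad J^{\lambda,\rho}=\max_dV_d^{\lambda,\rho}.$$

With $h=1/(1-\lambda)$, stationarity gives

$$\pi_dV_d^{\lambda,\rho}=h\,\bar t_d(\rho_d-\rho).\tag{1}$$

We call $d$ *η-optimal at price ρ* if $\|J^{\lambda,\rho}-V_d^{\lambda,\rho}\|\le\eta$. Let $\operatorname{gap}(i,a)\ge0$ be the slack of action $a$ in the Bellman equation for $J^{\lambda,\rho}$, and let $\operatorname{gap}_d(i)$ be its mean under $d$. Since $J^{\lambda,\rho}-V_d^{\lambda,\rho}=(I-\lambda p_d)^{-1}\operatorname{gap}_d$,

$$\|\operatorname{gap}_d\|\le\|J^{\lambda,\rho}-V_d^{\lambda,\rho}\|\le h\|\operatorname{gap}_d\|.\tag{2}$$

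Fix $0\le\bar\lambda<\lambda<1$, $\tau>1$ and $0<\kappa<1$. The first assumption is that of [1].

**Assumption A1:** For each $\lambda'\in(\bar\lambda,1)$, some deterministic policy $e$ satisfies $V_e^{\lambda',\rho^*}=J^{\lambda',\rho^*}$ and $\rho_e=\rho^*$.

By finiteness and continuity, the same holds at $\lambda'=\bar\lambda$. In our examples the discounted-optimal policy at price $\rho^*$ is unique for $\lambda'\in(\bar\lambda,1)$, so tie-breaking plays no role.

**Assumption B1:** $1\le\bar t(i,a)\le\tau$ for all $(i,a)$, and $w=\bar r-\rho^*\bar t$ has span at most 1 over all state-action pairs.

**Assumption B2:** There is a distribution ν with $p(i,a,j)\ge(1-\kappa)\nu(j)$ for all $i,a,j$.

Assumption B1 fixes the units of time and reward. Under B2, we can write $p_d=(1-\kappa)\mathbf 1\nu+\kappa\tilde p_d$ with $\tilde p_d$ stochastic. Replacing $r$ by $r+ct$ adds $c$ to every $\rho_d$, and it preserves all losses and all three assumptions.

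## 3 Adaptive Critics

Konda and Borkar [5] analyzed tabular actor-critic methods with clipped Boltzmann policies. In [1] the actor is faster than the critic. Bhatnagar, Borkar and Guin [6] analyze that ordering for discounted MDPs. Subtracting a learned average from discounted rewards is also known as reward centering [7]. In an MDP this subtraction cannot change the ranking of policies, but in an SMDP it can. Yu, Wan and Sutton [8] prove convergence of a different SMDP algorithm, based on relative value iteration, which uses no discounting.

The existence of a threshold as in A1 follows from Blackwell's theorem [9]. Grand-Clément and Petrik [10] bound the threshold for Blackwell optimality. The closest quantitative work is that of Boone [3], who bounds the threshold for average optimality in MDPs by a first-order estimate and shows that it is tight on an example. These thresholds concern a fixed reward function. They do not cover a price that depends on the policy being learned.

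### 3.1 Steps in the algorithm

**Step 1.** Choose a clipping bound $q_0>0$. Start in any state with $P$, $V$, $\rho$, $R$ and $T$ equal to zero.

**Step 2.** At iteration $k$, in state $i_k$, draw $a_k$ from the policy $d^k(a\mid i)\propto\exp P^k(i,a)$. Observe the next state $i_{k+1}$, reward $r_k$ and time $t_k$. Form

$$\delta_k=r_k-\rho^kt_k+\lambda V^k(i_{k+1})-V^k(i_k).$$

**Step 3.** Add $\alpha_k\delta_k$ to $P(i_k,a_k)$ and clip it to $[-q_0,q_0]$. Add $\beta_k\delta_k$ to $V(i_k)$.

**Step 4.** With $R_k=\sum_{l\le k}r_l$ and $T_k=\sum_{l\le k}t_l$, set $\rho^{k+1}=(1-\gamma_k)\rho^k+\gamma_kR_k/T_k$. Return to Step 2.

If stopped at iteration $k$, the algorithm outputs $\hat d^k(i)\in\arg\max_aP^k(i,a)$. We say that it *settles on* $b$ if $\hat d^k=b$ for all large $k$.

**Assumption A2:** The step sizes are deterministic, lie in $(0,1)$, and satisfy

$$\sum\alpha_k^2<\infty,\qquad\sum\gamma_k=\infty,\qquad\beta_k/\alpha_k\to0,\qquad\gamma_k/\beta_k\to0,\qquad k\gamma_k\to0 .$$

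The choices in [1], namely $0.01(\log k)/k$, $0.01/k$ and $0.01/(k\log k)$, satisfy A2 when started at $k=2$. We assume A2 throughout.

### 3.2 Self-consistent policies

**Definition 1** *A policy $d$ is self-consistent if it is optimal at price $\rho_d$. It is strictly self-consistent if it is deterministic and is the only optimal policy at that price.*

The proof in [1] differentiates the drift $R/T-\rho$ while holding $R/T$ fixed, and infers a unique equilibrium. At equilibrium, however, $R/T$ is the average reward of the policy selected at price ρ. Several self-consistent policies can therefore coexist. We show below that, for large $q_0$, every strict one is a possible limit.

## 4 Worst-Case Loss

Put

$$\bar h=\frac1{1-\bar\lambda},\qquad H=\frac\kappa{1-\kappa},\qquad y=\frac H{h+H}=\frac{\kappa(1-\lambda)}{1-\kappa\lambda},\qquad\bar y=\frac H{\bar h+H},$$

and define

$$\Psi(z)=\frac{yz(z-y)}{z-\tau y},\qquad\Phi=\min\Big\{y,\ \min_{\tau y<z\le\bar y}\Psi(z)\Big\}.\tag{3}$$

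An empty minimum is $+\infty$. Otherwise the inner minimum is attained at $z=\min\{\bar y,c_\tau y\}$, where

$$c_\tau=\tau+\sqrt{\tau^2-\tau},\qquad\Psi(c_\tau y)=\big(\sqrt\tau+\sqrt{\tau-1}\big)^2y^2 .$$

Below, "sufficiently large $q_0$" may depend on the SMDP and on λ.

**Theorem 1**

*(a) For every SMDP satisfying A1, B1 and B2, and all sufficiently large $q_0$, with probability 1 the output has loss at most Φ for all large $k$.*

*(b) Some four-state SMDP satisfying A1, B1 and B2 has a policy $b$ with $\Delta_b\ge\Phi/28$ and the following property. For all sufficiently large $q_0$, the algorithm settles on $b$ with positive probability. For each such $q_0$, if $r$ is replaced by $r+ct$, this probability tends to 1 as $c\to\infty$.*

*(c) As $\kappa\to0$ with $\lambda,\bar\lambda,\tau$ fixed, the factor $1/28$ can be replaced by $1-o(1)$.*

Part (c) shows that (a) would be false with Φ multiplied by any absolute constant below 1. Since $\bar y/y=(h+H)/(\bar h+H)$, formula (3) also gives the following.

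**Corollary 1** *Fix κ and τ, and let $\lambda\to1$. If $\bar\lambda$ is fixed, the worst-case loss in Theorem 1 is $\Theta((1-\lambda)^2)$. If instead $h/\bar h$ is a constant greater than 1, the worst-case loss is $\Theta(1-\lambda)$ when $h/\bar h\le\tau$, and $\Theta((1-\lambda)^2)$ when $h/\bar h>\tau$.*

A quadratic upper bound also holds without B2. Let $\operatorname{Dob}(p)$ be the largest total variation distance between two rows of $p$. Put $H_0=\max_d\sum_{n\ge0}\operatorname{Dob}(p_d^n)$, where $d$ ranges over deterministic policies. Regularity makes $H_0$ finite.

**Theorem 2** *Assume A1, B1 and $h\ge\max\{2\tau\bar h,4\tau H_0\}$. Then the conclusion of Theorem 1(a) holds with $8\tau H_0^2(1-\lambda)^2$ in place of Φ.*

For a fixed SMDP, exact optimality follows once this bound is below the smallest positive loss of a deterministic policy. By Theorem 1(b), no choice of λ based only on $\bar\lambda$, τ and κ can ensure exact optimality.

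### 4.1 Upper bound

The next lemma says that when time is underpriced by more than Φ, the resulting policy earns enough to raise the price.

**Lemma 1** *Under A1, B1 and B2, there are $\omega\in(0,1]$ and $C<\infty$ such that, whenever $\xi\ge0$ and $d$ is η-optimal at price $\rho^*-\xi$,*

$$\Delta_d\le\Phi+(1-\omega)(\xi-\Phi)_++C\eta.\tag{4}$$

*Under the hypotheses of Theorem 2, the same holds with its bound in place of Φ. In particular, every self-consistent policy obeys the corresponding loss bound.*

**Proof** It suffices to find $\theta\in(0,1]$ such that

$$\bar t_d(\Delta_d-\xi)\le\theta(\Phi-\xi)+C\eta.\tag{5}$$

Dividing by $\bar t_d\in[1,\tau]$ then gives (4) with $\omega=\theta/\tau$. The last assertion follows by taking $\xi=\Delta_d$ and $\eta=0$.

*The case $\Phi=y$.* Let $\mu_d=(1-\lambda)\nu(I-\lambda p_d)^{-1}$. By B2,

$$\pi_d=(1-\kappa)\sum_{n\ge0}\kappa^n\nu\tilde p_d^{\,n},\qquad\mu_d=(1-\kappa\lambda)\sum_{n\ge0}(\kappa\lambda)^n\nu\tilde p_d^{\,n}.$$

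Since $1-y=(1-\kappa)/(1-\kappa\lambda)$, the measure $\pi_d-(1-y)\mu_d$ is nonnegative and has mass $y$. Let $e$ be average-optimal and let $w_0=\min w$. Then

$$\begin{aligned}(1-y)\,\mu_d(w_d+\xi t_d)&\le\bar t_d(\xi-\Delta_d)-y(w_0+\xi),\\(1-y)\,\mu_e(w_e+\xi t_e)&\ge-y(w_0+1)+(1-y)\xi.\end{aligned}$$

By η-optimality, the second left-hand side exceeds the first by at most η. This gives (5) with $\theta=1$.

*The case $\Phi=\Psi(z)$.* Choose $\lambda'\in[\bar\lambda,\lambda)$ with $z=H/(h'+H)$, where $h'=1/(1-\lambda')$. Put $W=J^{\lambda,\rho^*-\xi}$ and $J=J^{\lambda',\rho^*}$, and take $e$ from A1 at $\lambda'$. By (1),

$$\pi_eW\ge h\xi,\qquad\pi_dW\le h\bar t_d(\xi-\Delta_d)+\eta,\qquad\pi_eJ=0,\qquad\pi_dJ\ge-h'\bar t_d\Delta_d .$$

Combining these relations and using $\bar t_d\le\tau$ yields

$$(h-\tau h')\xi+(h-h')\bar t_d(\Delta_d-\xi)\le(\pi_e-\pi_d)(W-J)+\eta.\tag{6}$$

The right side involves only the difference of two value functions. This is the source of the extra factor $1-\lambda$.

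Two distributions that both dominate $(1-\kappa)\nu$ give means of any vector $u$ that differ by at most $\kappa\operatorname{sp}u$. This applies to $\pi_e,\pi_d$ and to any two transition rows. The Bellman equation therefore gives $\operatorname{sp}J\le1/(1-\kappa\lambda')$.

The expressions maximized in the equations for $W$ and $J$ differ by $\xi\bar t+\lambda p(W-J)+(\lambda-\lambda')pJ$. Hence

$$(1-\kappa\lambda)\operatorname{sp}(W-J)\le(\tau-1)\xi+\frac{\kappa(\lambda-\lambda')}{1-\kappa\lambda'}.$$

Since $z-y=\kappa(1-\kappa)(\lambda-\lambda')/[(1-\kappa\lambda)(1-\kappa\lambda')]$, it follows that

$$(\pi_e-\pi_d)(W-J)\le H\big[(\tau-1)\xi+z-y\big].$$

Substitute this into (6), together with $h=H(1/y-1)$ and $h'=H(1/z-1)$:

$$\Big(\frac1y-\frac\tau z\Big)\xi+\Big(\frac1y-\frac1z\Big)\bar t_d(\Delta_d-\xi)\le z-y+\frac\eta H .$$

As $z-y=(1/y-\tau/z)\Psi(z)$, this is (5) with $\theta=(z-\tau y)/(z-y)$.

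*The setting of Theorem 2.* Inequality (6) did not use B2. Apply it with $h'=h/(2\tau)\ge\bar h$. Move from $(\lambda',\rho^*)$ to $(\lambda,\rho^*)$, and then to $(\lambda,\rho^*-\xi)$. Policy values are rational functions of the parameters. The path therefore splits into finitely many pieces, on each of which one deterministic policy $f$ is optimal.

On the first leg, the derivative of the value at discount $s$ is $(I-sp_f)^{-1}p_f(I-sp_f)^{-1}w_f$, whose span is at most $H_0^2$. On the second leg it is $(I-\lambda p_f)^{-1}t_f$, whose span is at most $H_0(\tau-1)$. Thus

$$(\pi_e-\pi_d)(W-J)\le\operatorname{sp}(W-J)\le2\tau H_0^2/h+H_0(\tau-1)\xi .$$

Since $h-\tau h'-H_0(\tau-1)\ge h/4$, we obtain (5) with $8\tau H_0^2/h^2$ in place of Φ and $\theta=h/(4(h-h'))\le1/2$. ∎

### 4.2 Lower bound

**Lemma 2** *There is a four-state SMDP satisfying A1, B1 and B2 with a deterministic policy $b$ that is the only optimal policy at every price $\rho\le\rho_b$ and has $\Delta_b\ge\Phi/28$. As $\kappa\to0$ with $\lambda,\bar\lambda,\tau$ fixed, one can obtain $\Delta_b\ge(1-o(1))\Phi$.*

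**Proof** *Construction.* The states are $0,1,2,3$. At every transition, with probability $1-\kappa$ the next state is drawn from ν. Otherwise it is drawn from the kernel $\tilde p$ below. The parameters $\sigma\in(1,\tau]$ and $f_1,f_2,f_3$ are chosen later.

| State and action | Reward | Time | Next state under $\tilde p$ |
|---|---|---|---|
| 0, *stay* | $0$ | $1$ | 0 |
| 0, *go* | $-f_1$ | $\sigma$ | 1 with probability κ, otherwise 2 |
| 1 | $-f_1$ | $\sigma$ | 1 with probability κ, otherwise 2 |
| 2 | $-f_2$ | $\sigma$ | 2 with probability κ, otherwise 3 |
| 3 | $-f_3$ | $\sigma$ | 3 |

The ν-term adds the same constant to every action value. So the optimal actions at discount $\lambda'$ are those of the kernel $\tilde p$ at discount $\kappa\lambda'$. In that problem, starting from 0 under *go*, the normalized discounted occupations of $\{0,1\}$, $\{2\}$ and $\{3\}$ are $1-s$, $s(1-s)$ and $s^2$, where

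$$s=s(\lambda')=\frac{\kappa\lambda'(1-\kappa)}{1-\kappa^2\lambda'} .$$

Put $K=1+\kappa$ and $s_*=s(1)=\kappa/K<1/2$. Define a polynomial $g$ by

$$g(s_*-s)=f_1+(f_2-f_1)s+(f_3-f_2)s^2.\tag{7}$$

Every polynomial of degree at most two arises this way. The normalized values of *stay* and *go* at state 0 are $-\rho$ and $-g(s_*-s)-\sigma\rho$. Hence *go* is the only optimal policy exactly when

$$g(s_*-s(\lambda'))+(\sigma-1)\rho<0,\tag{8}$$

and *stay* is the only optimal policy when the left side is positive.

Let $X(z)=1/(K-z)-1/K$. Direct substitution shows that

$$x:=s_*-s(\lambda)=X(y)=\frac{\kappa(1-\lambda)}{K(1-\kappa^2\lambda)},\qquad\bar x:=s_*-s(\bar\lambda)=X(\bar y).$$

Thus $0<x<\bar x\le s_*$. If ν is concentrated at 0, the average rewards of *stay* and *go* are $0$ and $-g(0)/\sigma$. We seek $g$ with

$$g(0)>0,\qquad g\ge0\text{ on }[0,\bar x],\qquad g(x)\le(1-1/\sigma)g(0).\tag{9}$$

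Given such a $g$, add a small positive multiple of $u\mapsto(u-x)^2+\zeta$, with $\zeta>0$ small. This makes all inequalities in (9) strict. Next perturb ν slightly to have full support, which makes both chains regular.

The average rewards are continuous in ν. So *stay* remains average-optimal, and (8) shows that A1 holds. It also shows that $b=\textit{go}$ is the only optimal policy at all prices $\rho\le\rho_b$. Finally, divide the rewards by $\operatorname{sp}w$. We obtain admissible SMDPs with losses arbitrarily close to

$$L=\frac{g(0)}{\sigma S},\qquad S=\operatorname{sp}(0,f_1,f_2,f_3).$$

*Case 1: $\bar x\le\tau x$.* Take $g(u)=\bar x-u$ and $\sigma=\bar x/x$. Then (9) holds. With $v=s_*-\bar x\in[0,1/2)$, we have $(f_1,f_2,f_3)=(-v,1-v,1-v)$. Thus $S=1$ and $L=x\ge y/K^2\ge\Phi/K^2$.

*Case 2: $\bar x>\tau x$.* Take $\sigma=\tau$ and

$$g(u)=(x_1-u)(x_2-u),\qquad x_1=\min\{\bar x,c_\tau x\},\qquad x_2=\frac{\tau x(x_1-x)}{x_1-\tau x}.$$

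The inequality $x_2\ge x_1$ is equivalent to $x_1^2-2\tau xx_1+\tau x^2\le0$. This holds, with equality when $x_1=c_\tau x$. So either $g$ is a square or its smaller root is $\bar x$. Also $(1-x/x_1)(1-x/x_2)=1-1/\tau$. Hence (9) holds.

Put $v_j=s_*-x_j$, so that $0\le v_1<1/2$ and $v_2\le v_1$. By (7),

$$f_1=v_1v_2,\qquad f_3=(1-v_1)(1-v_2),\qquad f_2=f_3-1 .$$

Here $f_3>\max\{0,f_1,f_2\}$. Moreover, $f_1\le0$ if $v_2\le0$, and $f_2\le0$ otherwise. Therefore $S=\max\{1,1-v_1-v_2\}\le1+x_2$, and

$$\frac1L\le\frac\tau{x_1}+\frac\tau{x_1x_2}\le\frac1x+\frac{1/x-\tau/x_1}{x_1-x}.\tag{10}$$

Write $x_1=X(z)$ with $y<z\le\bar y$. Then $x_1-x\ge(z-y)/K^2$. Using $1/X(z)=K^2/z-K$ and $\tau'=\min\{\tau,z/y\}$, we get

$$\frac1x-\frac\tau{x_1}\le K^2\Big(\frac1y-\frac{\tau'}z\Big)+K(\tau'-1)\le K^2\Big(\frac1y-\frac\tau z\Big)_++K\,\frac{z-y}y .$$

By (3), $(1/y-\tau/z)_+/(z-y)\le1/\Phi$. Thus (10) gives

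$$\frac1L\le\frac{K^2+K^3}y+\frac{K^4}\Phi<\frac{28}\Phi.\tag{11}$$

Finally, let $\kappa\to0$, so that $K\to1$. If $h\le\tau\bar h$, then $\bar x/x\le h/\bar h\le\tau$ and Case 1 applies. If $h>\tau\bar h$, then $\bar y/y\to h/\bar h>\tau$, so $\Phi=O(y^2)=o(y)$. In both situations, Case 1 and the first inequality in (11) give $\liminf L/\Phi\ge1$. ∎

## 5 Algorithm Convergence

### 5.1 Tracking a moving price

We first show that the actor and critic follow the slowly changing price. For a fixed price, the closest result is [6]. We need a version that is uniform over starting histories, so we give a direct proof. It uses expectiles [11], which also appear in the Bellman operator of [12], and the standard Poisson-equation method [13].

Put $\varepsilon=e^{-2q_0}$. The *β-length* of a set of iterations is the sum of $\beta_l$ over it, and α-length is defined likewise.

**Lemma 3** *Fix a regular SMDP and λ. There is a constant $C_0$, independent of $q_0$, with the following property. For every $q_0$, $B$ and $\eta>0$ there is $N$ such that, given any history up to a time $m\ge N$ with $|\rho^m|,\|V^m\|\le B$, both statements below hold with probability at least $1-\eta$. The initial price may be arbitrary.*

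*(i) Whenever $[m,k)$ has β-length at least $N$, the policy $d^k$ is $\big(C_0(1+|\rho^k|)\varepsilon+\eta\big)$-optimal at price $\rho^k$.*

*(ii) For all $k\ge m$, we have $\big|\sum_{l=m}^k(r_l-\bar r_{d^l})\big|+\big|\sum_{l=m}^k(t_l-\bar t_{d^l})\big|\le\eta k$.*

**Proof** The updates of ρ and $V$ are convex combinations, and $\lambda<1$. So after time $m$ the iterates and $\delta_l$ are bounded in terms of $B$. Below, $o(1)$ denotes a bound that holds simultaneously for all indices and intervals under discussion. It tends to zero in conditional probability as $m\to\infty$, uniformly over the permitted histories.

*Noise.* Let $\chi_l(i,a)$ indicate that $(i_l,a_l)=(i,a)$. Each action has probability at least $\varepsilon/|\mathcal A|$. By regularity, there are $n$ and $c_0>0$ such that $\chi_l(i,a)$ has conditional mean at least $c_0$ given the history $n$ steps earlier. Split the indices into residue classes modulo $n+1$ and apply Doob's $L^2$ inequality. For all intervals $\mathcal I\subseteq[m,\infty)$,

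$$\sum_{l\in\mathcal I}\alpha_l\chi_l(i,a)\ge c_0\sum_{l\in\mathcal I}\alpha_l-o(1),\quad\text{and likewise for }\beta.\tag{12}$$

This estimate does not involve $B$. Define

$$Q_{\rho,V}(i,a)=\bar r(i,a)-\rho\bar t(i,a)+\lambda\sum_jp(i,a,j)V(j),$$

$$A_l(i,a)=Q_{\rho^l,V^l}(i,a)-V^l(i),\qquad D_l(i)=\sum_ad^l(a\mid i)A_l(i,a).$$

Doob's inequality also gives

$$\sum_{l\in\mathcal I}\alpha_l\chi_l(i,a)\big(\delta_l-A_l(i,a)\big)=o(1),\qquad\sum_{l\in\mathcal I}\beta_l\mathbf 1\{i_l=i\}\big(\delta_l-D_l(i)\big)=o(1).\tag{13}$$

*The limiting operator.* Let $\phi(u)=u$ for $u\ge0$ and $\phi(u)=\varepsilon u$ for $u<0$. Define $(\mathcal E_\rho V)(i)$ to be the root $v$ of

$$\sum_a\phi\big(Q_{\rho,V}(i,a)-v\big)=0 .$$

The root is monotone in $Q$ and commutes with adding constants. Hence $\mathcal E_\rho$ is a λ-contraction, and its fixed point $U_\rho$ is Lipschitz in ρ. The defining equation gives $0\le\max_aQ-v\le\varepsilon|\mathcal A|\operatorname{sp}Q$. Applying this at $V=J^{\lambda,\rho}$ and using the contraction yields

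$$\|U_\rho-J^{\lambda,\rho}\|\le C_0(1+|\rho|)\varepsilon.\tag{14}$$

*The actor.* Consider any $k$ for which $[m,k)$ has β-length at least 1. Fix $\zeta>0$ and suppose $A_k(i,a)\ge\zeta$. For large $m$, there is a window inside $[m,k)$, ending at $k$, whose α-length lies between $8q_0/(c_0\zeta)$ and that number plus 1. Its β-length is $o(1)$, so $A_l(i,a)\ge\zeta/2$ throughout it.

By (12) and (13), the unclipped increments of $P(i,a)$ sum to more than $2q_0$ over the window, and to at least $-o(1)$ over each subinterval. So $P(i,a)$ reaches $q_0$ in the window. After the last such time, clipping can only raise it. Hence $P^k(i,a)\ge q_0-o(1)$.

Symmetrically, $A_k(i,a)\le-\zeta$ implies $P^k(i,a)\le-q_0+o(1)$. Since ζ is arbitrary,

$$e^{P^k(i,a)-q_0}A_k(i,a)=\phi(A_k(i,a))+o(1).$$

Both $\sum_ae^{P^k(i,a)-q_0}$ and the absolute slopes of $v\mapsto\sum_a\phi(Q(i,a)-v)$ lie in $[\varepsilon|\mathcal A(i)|,|\mathcal A(i)|]$. Therefore

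$$D_k(i)=\theta_k(i)\,\big(\mathcal E_{\rho^k}V^k-V^k\big)(i)+o(1),\qquad\varepsilon\le\theta_k(i)\le1/\varepsilon.\tag{15}$$

*The critic.* Put $E_k=V^k-U_{\rho^k}$, $\lambda_1=(1+\lambda)/2$ and $\lambda_2=(1+\lambda_1)/2$. Suppose that (15) and $\|E_l\|\le M$ hold from some time on, where $M>0$ is fixed. Whenever $E_l(i)>\lambda_1M$, contraction and (15) give

$$D_l(i)\le-\varepsilon(\lambda_1-\lambda)M+o(1).$$

Meanwhile $U_{\rho^l}$ moves by $O(\gamma_l)=o(\beta_l)$ per step. By (12) and (13), over any interval $\mathcal I$ on which $E_l(i)>\lambda_1M$, this coordinate changes by at most $-c_1\sum_{\mathcal I}\beta_l+o(1)$, for a constant $c_1>0$.

The coordinate thus falls to $\lambda_1M$ or below within bounded β-length. Later excursions exceed that level by only $o(1)$. The same argument applies to $-E_l(i)$. So after bounded β-length, the bound $M$ improves permanently to $\lambda_2M$.

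Finitely many repetitions make $\|E_k\|$ as small as desired, and by (15) the same is true of $\|D_k\|$. Since $\|V_{d^k}^{\lambda,\rho^k}-V^k\|\le h\|D_k\|$, statement (i) follows from (14).

*The averages.* Let $u_d$ solve $u_d-p_du_d=r_d-\bar r_d\mathbf 1$ with $\pi_du_d=0$. By irreducibility, $u_d$ is smooth in $d$ on the compact set of policies. The terms

$$r_l-\bar r_{d^l}+u_{d^l}(i_{l+1})-u_{d^l}(i_l)$$

are bounded martingale differences. By Azuma's inequality and a union bound over $k\ge m$, their sums from $m$ to $k$ are $k\cdot o(1)$. Since $d^l$ changes by $O(\alpha_l)$ per step, the $u$-terms telescope to $O(1+\sum_{l=m}^k\alpha_l)=k\cdot o(1)$. The same argument applies to the times, proving (ii). ∎

### 5.2 The almost sure guarantee

**Proof of Theorems 1(a) and 2** Write Φ for the relevant bound. The iterates are bounded deterministically, so Lemma 3 applies for every η. By (ii), almost surely

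$$\frac{R_k}{T_k}-\frac{\sum_{l\le k}\bar t_{d^l}\rho_{d^l}}{\sum_{l\le k}\bar t_{d^l}}\to0 .$$

Let $\ell=\limsup\Delta_{d^k}$. Since $\sum\gamma_k=\infty$,

$$\min_d\rho_d\le\rho^*-\ell\le\liminf\rho^k\le\limsup\rho^k\le\rho^* .$$

Values are Lipschitz in the price. So by (i), $d^k$ is eventually $C_1\varepsilon$-optimal at price $\min\{\rho^k,\rho^*\}$. Here and below, the constants do not depend on $q_0$. Lemma 1 gives

$$\ell\le\Phi+(1-\omega)(\ell-\Phi)_++C_2\varepsilon,$$

and hence $\ell\le\Phi+C_2\varepsilon/\omega$.

The action $\hat d^k(i)$ has probability at least $1/|\mathcal A|$ under $d^k$. By (2), $\hat d^k$ is eventually $h|\mathcal A|C_1\varepsilon$-optimal at the same price. A second application of Lemma 1 gives $\limsup\Delta_{\hat d^k}\le\Phi+C_3\varepsilon$. There are finitely many deterministic policies, so for large $q_0$ none has loss in $(\Phi,\Phi+C_3\varepsilon]$. ∎

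### 5.3 Settling on a self-consistent policy

The next result is a lock-in statement in the sense of [14], which we prove directly for this algorithm.

**Proposition 1** *In any regular SMDP, let $b$ be strictly self-consistent. For all sufficiently large $q_0$:*

*(i) The algorithm settles on $b$ with positive probability.*

*(ii) If $b$ is the only optimal policy at every price $\rho\le\rho_b$, then with rewards $r+ct$ this probability tends to 1 as $c\to\infty$.*

**Proof** Let $\rho_{\max}=\max|r/t|$ over all transitions. Choose $\zeta\in(0,1]$ so small that $b$ is the only optimal policy on the price interval $\mathcal K$, where

$$\mathcal K=[\rho_b-3\zeta,\ \rho_b+3\zeta]\ \text{ for (i)},\qquad\mathcal K=[-3\rho_{\max}-3,\ \rho_b+3\zeta]\ \text{ for (ii)}.$$

On $\mathcal K$, the gaps of actions not used by $b$ are bounded away from zero. By (2), for large $q_0$ and small η, the conclusion of Lemma 3(i) at a price in $\mathcal K$ forces

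$$\hat d^k=b,\qquad|\rho_{d^k}-\rho_b|\le\zeta.\tag{16}$$

*Lock-in.* Suppose that $\|V^m\|\le B$ and that $\rho^m\in\mathcal K$ is at distance at least ζ from its endpoints. We claim that the conditional probability of settling on $b$ tends to 1 as $m\to\infty$, uniformly over such histories.

Work on the event of Lemma 3. Let $k_1$ be the first time at which $[m,k_1)$ has β-length at least $N$. Put $k_2=nk_1$ for a large fixed integer $n$. By A2,

$$\sum_{l=m}^{k_2}\gamma_l\le(N+1)\sup_{l\ge m}\frac{\gamma_l}{\beta_l}+(1+\log n)\sup_{l\ge m}l\gamma_l\longrightarrow0 .$$

So for large $m$, the price stays in $\mathcal K$ through time $k_2$. If it stays there through a time $k\ge k_2$, then (16) holds on $[k_1,k]$. Lemma 3(ii) then gives

$$|R_k/T_k-\rho_b|\le\zeta+O(\eta+1/n)\le2\zeta$$

for small η and large $n$. Thus $R_k/T_k\in\mathcal K$, and so $\rho^{k+1}\in\mathcal K$. Induction proves the claim.

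*Proof of (i).* Along almost every trajectory generated by $b$, we have $R_k/T_k\to\rho_b$, and hence $\rho^k\to\rho_b$. Every finite initial segment of such a trajectory has positive probability under the algorithm. Since $V$ is bounded deterministically, the claim applies after a long enough segment.

*Proof of (ii).* Subtracting $c$ from the price turns the run with rewards $r+ct$ into a run with rewards $r$ and initial price $-c$. In that run,

$$|\rho^k+c\Gamma_k|\le\rho_{\max},\qquad\Gamma_k=\prod_{l<k}(1-\gamma_l).$$

Let $m$ be the first $k$ with $c\Gamma_k\le2\rho_{\max}+2$. As $c\to\infty$, we have $m\to\infty$ and $c\Gamma_m\to2\rho_{\max}+2$. So for large $c$, the price $\rho^m$ lies in $[-3\rho_{\max}-2,-\rho_{\max}]$, as the claim requires. It remains to bound $\|V^m\|$ in probability, uniformly in $c$.

Choose $C$ so that the decreasing sequence $u_k=C(1+c\Gamma_k)$ satisfies $|r_k-\rho^kt_k|\le(1-\lambda)u_k/2$. Fix $\eta>0$. By (12), there is $m_0$, independent of $c$, such that the following holds with probability at least $1-\eta$. When $[m_0,\infty)$ is cut into blocks of β-length between $2/c_0$ and $2/c_0+1$, every state receives total critic step size at least 1 in every block.

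For a block starting at $k$, put $M=\max\{\|V^k\|,u_k\}$. Throughout the block, $\|V\|\le M$, and each critic target has magnitude at most $(1+\lambda)M/2$. At the end of the block, therefore, $\|V\|\le\vartheta M$, where

$$\vartheta=e^{-1}+(1-e^{-1})(1+\lambda)/2<1 .$$

Since $\gamma_k/\beta_k\to0$, we may enlarge $m_0$ so that $u$ retains at least a fraction ϑ of its value over each block. Then $\max\{\|V^k\|/u_k,1\}$ does not increase from one block start to the next. At $m_0$ it is at most $1/\Gamma_{m_0}$, because $\|V^{m_0}\|\le u_1$. Hence

$$\|V^m\|\le\frac{u_m}{\vartheta\Gamma_{m_0}}\le\frac{C(2\rho_{\max}+3)}{\vartheta\Gamma_{m_0}} .$$

This bound is independent of $c$. The claim shows that the probability of settling on $b$ has lower limit at least $1-\eta$, and η is arbitrary. ∎

Lemma 2 and Proposition 1 together prove Theorem 1(b) and (c).

## 6 A Booking Example

The failure of exact convergence can be checked by hand. In state 1, a seller either denies or accepts a long booking. Accepting makes a costly recovery step, state 2, more likely. Let $n>1/(1-\lambda)$ be an integer.

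| State and action | Reward | Time | Next-state probabilities |
|---|---|---|---|
| 1, *Deny* | $n+1$ | $1$ | $(3/4,\,1/4)$ |
| 1, *Accept* | $3n-1$ | $2n-1$ | $(1/4,\,3/4)$ |
| 2 | $-(3n-1)$ | $1$ | $(3/4,\,1/4)$ |

The stationary distributions under *Deny* and *Accept* are $(3/4,1/4)$ and $(1/2,1/2)$. Their average rewards are 1 and 0, respectively.

Under *Deny*, $V(1)-V(2)=4n$ at every price and discount. At price ρ and discount $\lambda'$, the advantage of switching to *Accept* is therefore

$$2(n-1)(1-\rho)-2n\lambda' .$$

At $\rho^*=1$ this is negative for every $\lambda'\in(0,1)$, so A1 holds for every choice of $\bar\lambda$. At $\rho=0$ and $\lambda'=\lambda$ it is positive, so *Accept* is strictly self-consistent.

By Proposition 1, for all large $q_0$ the algorithm settles with positive probability on the policy that earns nothing. For the value $\lambda=0.9$ used in the experiments of [1], one may take $n=11$, which gives holding times of 1 and 21.

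## 7 Conclusions

Assumption A1 does not make the semi-Markov adaptive critic exactly optimal, because a suboptimal policy can sustain the price that selects it. Under B1, B2 and A2, and with a large clipping bound, the guarantee it does provide is Φ, which cannot be improved by more than a factor of 28. For long horizons, this loss changes from first to second order when the algorithm's horizon exceeds τ times the horizon required by A1. The bound is asymptotically exact as $\kappa\to0$. The exact worst-case constant for fixed κ and finite-time versions of these results remain open.
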